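# The Capacity of Two-File MDS-TPIR: Exact When $N$ Divides $K(T-1)$, and Within $1/N$ Otherwise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study private information retrieval from MDS coded storage with colluding servers (MDS-TPIR). Each of $M$ files is encoded separately by an $(N,K)$-MDS code with $K<N$, and the index of the requested file must be hidden perfectly from any $T$ servers. Since Sun and Jafar refuted the capacity formula conjectured by Freij-Hollanti et al., better schemes have been found, but a general converse to match them has been missing, even for two files.

We prove a converse bound that assumes linearity of neither the storage code nor the scheme. Put $\rho=\frac{K+T-1}{N}-\frac{K(T-1)}{N^2}$. Our results are as follows, where all schemes use generalized Reed–Solomon (GRS) storage.

- For all parameters, the capacity is at most $(1+\rho+\dots+\rho^{M-1})^{-1}$. Hence, when $N\ge KT$, the conjectured formula errs by at most $K(T-1)/N^2$.
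- For $M=2$, this bound is the capacity (with vanishing error) whenever $N$ divides $K(T-1)$. For all other $N,T,K$, a zero-error scheme comes within $1/N$ of it.
- For $M=2$, $K,T\ge2$ and $N\ge K(T-1)$, we find the exact capacity of linear schemes over scalar linear MDS codes.
- The two-file results extend to the retrieval of $P\ge M/2$ files.

## I. Introduction

Private information retrieval (PIR) [1] lets a user download a file from a group of servers without revealing which file it is. The *rate* of a scheme is the file size divided by the total download, and the *capacity* is the supremum of achievable rates. In the MDS-TPIR setting there are $M$ files, each stored with an $(N,K)$-MDS code, and any $T$ servers may compare their queries.

When $K=1$ or $T=1$, the capacity is known [2]–[4]. Freij-Hollanti, Gnilke, Hollanti and Karpuk [5] proposed a common generalization for $K+T\le N$, the *FGHK conjecture*:
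$$
C_{\mathrm{FGHK}}=\left(1+\rho_0+\dots+\rho_0^{M-1}\right)^{-1},\qquad \rho_0=\frac{K+T-1}{N}.
$$
Schemes with this rate appear in [8]–[10]. In particular, it is achievable with GRS storage over a large field when $N\ge KT$ [10, Theorem III.1]. Converse bounds with this value were obtained in [9], [10] for linear schemes of full support-rank.

Sun and Jafar [6] disproved the conjecture with a scheme of rate $3/5$ for $(M,N,T,K)=(2,4,2,2)$, and proved the upper bound $8/13$ for that case. They also found the two-file capacity for $K=N-1$ and for $(2,4,3,2)$.

Sun, Tao, Xu and Zhang [7] developed this counterexample into the *disguise-and-squeeze* scheme, which is our starting point. They showed that their scheme is optimal among linear schemes for $(2,N,2,2)$. For $(2,N,2,K)$ they obtained the upper bound $KN/(KN+K^2+1)$, and for $T\ge3$ they gave $\epsilon$-error schemes without a converse. It remained unclear how far the conjecture can be beaten, especially by nonlinear schemes or with other MDS codes.

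We show that the possible gain is controlled by
$$
\rho=1-\frac{(N-K)(N-T+1)}{N^2}=\rho_0-\frac{K(T-1)}{N^2}. \tag{1}
$$
The results and the organization of the paper are as follows.

- Section II describes the model.
- For every MDS code and every scheme, the rate is at most $(1+\rho+\dots+\rho^{M-1})^{-1}$ (Section III).
- For two files, GRS storage attains this bound with vanishing error if $N\mid K(T-1)$. It always comes within $1/N$ of the bound with zero error (Section IV). For example, the capacity for $(2,6,3,3)$ is $3/5$, whereas the conjecture gives $6/11$ and [7] achieves $4/7$.
- For two files, $K,T\ge 2$ and $N\ge K(T-1)$, we determine the capacity of linear schemes over scalar linear MDS codes (Subsection V-A).
- These two-file results extend to $P$-out-of-$M$ retrieval with $P\ge M/2$ (Subsection V-B).

We do not determine the exact unrestricted capacity when $N\nmid K(T-1)$, or for single-file retrieval with $M\ge3$ and $K,T\ge2$.

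The converse fixes the queries and answers of $T-1$ servers. The remaining servers then face a problem without collusion, but their data no longer form an MDS code. We handle such data by revealing them in layers, in analogy with the Harder–Narasimhan filtration [14]. The layers are defined through the information form of hypercontractivity [11]–[13].

## II. Preliminaries

Write $[n]=\{1,\dots,n\}$ and $X_{\mathcal S}=(X_n)_{n\in\mathcal S}$. The notation $X\sim Y$ means equality in distribution. Throughout, $1\le K<N$ and $1\le T\le N$, and $\mathcal T$ denotes a $T$-subset of $[N]$.

### A. Problem setting of MDS-TPIR

We use the model of [6]. The files $W_1,\dots,W_M$ are independent and uniform in $\mathbb F_q^L$, and entropy is measured in $q$-ary units. Server $n$ stores a function $W_{mn}$ of each file $W_m$. We have $H(W_{mn})=L/K$, and any $K$ of $W_{m1},\dots,W_{mN}$ determine $W_m$.

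The user has private randomness $\mathcal F$, and there is public randomness $\mathcal G$. These are independent of each other and of the files. To retrieve $W_m$, the user computes queries $Q_n^{[m]}$ from $\mathcal F$. The answer $A_n^{[m]}$ is any function of $Q_n^{[m]}$, $\mathcal G$ and the contents of server $n$, with length determined by $Q_n^{[m]}$ and $\mathcal G$. Privacy requires
$$
Q_{\mathcal T}^{[m]}\sim Q_{\mathcal T}^{[m']}\qquad\text{for all }\mathcal T,\ m,\ m'.
$$

The rate is $L/D$, where $D$ is the expected total length of the answers. A rate is achievable if it is reached by schemes whose error probability tends to zero as $L\to\infty$. The capacity $C(M,N,T,K)$ is the supremum of achievable rates over all fields and storage codes.

The *linear capacity* $C_{\mathrm{lin}}$ is defined with two restrictions. First, the code is *scalar linear*: $W_m$ is a matrix with $K$ columns and $W_{mn}=W_m\mathbf g_n$, where the columns $\mathbf g_n$ form a generator matrix of an MDS code over $\mathbb F_q$. Second, the answers are $\mathbb F_q$-linear in the stored symbols.

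### B. Two standard tools

*Han's inequality* [15] states that the average of $H(X_{\mathcal S}\mid Y)/s$ over the $s$-subsets $\mathcal S$ is nonincreasing in $s$.

The *Schwartz–Zippel lemma* states that a nonzero polynomial of degree $e$ over a finite field $\mathbb F$ vanishes at a uniformly random point with probability at most $e/|\mathbb F|$.

## III. A converse bound for arbitrary schemes

### A. An example for $(M,N,T,K)=(2,6,3,3)$

Let $\alpha_1,\dots,\alpha_6\in\mathbb F_{11}$ be distinct. A file is a column $W(x)$ of two polynomials of degree at most $2$, and server $n$ stores $W(\alpha_n)$.

*1) The disguising phase:* The user picks independent uniform invertible $2\times2$ matrices $S,S'$. Server $n$ receives the line spanned by $(1,\alpha_n^3)S$ for the desired file, and the line spanned by $(1,\alpha_n)S'$ for the undesired file. Cubing permutes $\mathbb F_{11}$, so any three servers see a uniform triple of distinct lines for each file.

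*2) The squeezing phase:* Each server projects its contents on its two lines. Up to scalars known to the user, the undesired symbols are values of a cubic polynomial. Hence four servers can send both of their symbols and the other two only a sum. The six desired symbols are values of a polynomial of degree at most $5$, whose coefficients determine the desired file. The rate is $6/10$.

This example also motivates the converse. Two servers reveal 2 of the 6 symbols of a file. The other four servers then store 8 symbols that carry 4 unknown ones. If these formed an MDS code of rate $1/2$, the argument of [4] would force them to reveal 2 more undesired symbols, for a download of $6+2+2$. To make this rigorous, we need a version of that argument for an arbitrary source.

### B. Preparations

Let $X=(X_1,\dots,X_u)$. This variable and all auxiliary variables below have finite alphabets.

A *local map* is a tuple $f=(f_1,\dots,f_u)$ of functions, acting by $f(X)=(f_n(X_n))_{n\in[u]}$. We identify functions that induce the same partition, so there are finitely many local maps. A *random* local map $F$ is always independent of $X$ and of the auxiliary variables. Thus $H(F(X)\mid Y,F)$ is the average of $H(f(X)\mid Y)$ over $f\sim F$.

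**Definition III.1.** A variable $Y$ is *$\lambda$-stable* if every $Z$ jointly distributed with $(X,Y)$ satisfies
$$
I(X;Z\mid Y)\ge\lambda\sum_{n=1}^u I(X_n;Z\mid Y).
$$

This is the information form of hypercontractivity [12], [13]. Part (b) of the next lemma is its known monotonicity under local maps.

**Lemma III.2.** Let $\lambda\ge0$.

(a) For every $Y$ there is a $Z$ such that $(Y,Z)$ is $\lambda$-stable and $I(X;Z\mid Y)\le\lambda\sum_n I(X_n;Z\mid Y)$.

(b) If $Y$ is $\lambda$-stable, then $I(f(X);Z\mid Y)\ge\lambda\sum_n I(f_n(X_n);Z\mid Y)$ for every local map $f$ and every $Z$.

*Proof:* (a) Choose $Z$ to maximize
$$
H(X\mid Y,Z)-\lambda\sum_n H(X_n\mid Y,Z).
$$
For each value of $Y$, the supremum is a value of the concave envelope of a continuous function on a simplex. By Carathéodory's theorem it is attained by a $Z$ with a finite alphabet. Comparing $Z$ with any pair $(Z,Z')$ gives stability. Comparing $Z$ with a constant gives the stated inequality.

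(b) Generate $\widetilde Z$ from $(f(X),Y)$ with fresh randomness, using the conditional law of $Z$ given $(f(X),Y)$. Then $(f(X),Y,\widetilde Z)\sim(f(X),Y,Z)$, and
$$
I(f(X);Z\mid Y)=I(X;\widetilde Z\mid Y)\ge\lambda\sum_n I(X_n;\widetilde Z\mid Y)\ge\lambda\sum_n I(f_n(X_n);Z\mid Y).\qquad\blacksquare
$$

The next lemma is the main step. It compares two random local maps that no single server can distinguish.

**Lemma III.3.** Suppose that any $k$ components of $X$ determine $X$, where $1\le k\le u$, and let $Y$ be arbitrary. Let $F,F'$ be random local maps with $F_n\sim F'_n$ for every $n$. Put $A=F(X)$ and $A'=F'(X)$. Then, for $0\le\theta\le k/u$,
$$
H(A\mid Y,F)\ge(2\theta-\theta^2)H(A'\mid Y,F')-\theta^2\left(\sum_{n=1}^u H(X_n\mid A'_n,Y,F')-\frac uk H(X\mid A',Y,F')\right). \tag{2}
$$

*Proof:* Fix a positive integer $t$, and put $\lambda_i=\frac it\cdot\frac ku$. The variable $Y_0=Y$ is $0$-stable. For $1\le i<t$, use Lemma III.2(a) to refine $Y_{i-1}$ to a $\lambda_i$-stable variable $Y_i$. Finally put $Y_t=(Y_{t-1},X)$. This construction does not involve $F$ or $F'$.

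For $i\in[t]$, define
$$
\begin{aligned}
h_i&=I(X;Y_i\mid Y_{i-1}), & s_i&=\sum_n I(X_n;Y_i\mid Y_{i-1}),\\
a_i&=I(A;Y_i\mid Y_{i-1},F), & b_i&=I(A';Y_i\mid Y_{i-1},F'),
\end{aligned}
$$
$$
d_i=\sum_n I(A_n;Y_i\mid Y_{i-1},F)=\sum_n I(A'_n;Y_i\mid Y_{i-1},F').
$$
The last equality uses $F_n\sim F_n'$. These nonnegative numbers satisfy
$$
b_i\le h_i,\qquad d_i\le s_i,\qquad h_i\le\lambda_i s_i,\qquad a_i\ge\lambda_{i-1}d_i. \tag{3}
$$
The first two inequalities are data processing, and the fourth is Lemma III.2(b). The third is Lemma III.2(a) when $i<t$. When $i=t$, it follows by averaging $H(X\mid Y_{t-1})\le\sum_{n\in\mathcal K}H(X_n\mid Y_{t-1})$ over the $k$-subsets $\mathcal K$.

Since $Y_t$ determines $X$, for $0\le r<t$ we have
$$
\sum_{i>r}d_i=\sum_n H(A'_n\mid Y_r,F')\ge H(A'\mid Y_r,F')=\sum_{i>r}b_i.
$$
The weights $\mu_i=\max\{\lambda_i-\theta^2,0\}$ are nonnegative and nondecreasing. Summation by parts therefore gives
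$$
\sum_i\mu_i(d_i-b_i)\ge0. \tag{4}
$$

We claim that, for every $i$,
$$
\lambda_i d_i-\mu_i(d_i-b_i)\ge(2\theta-\theta^2)b_i-\theta^2\Big(s_i-d_i-\frac uk(h_i-b_i)\Big). \tag{5}
$$
If $\lambda_i\ge\theta^2$, then (5) reads
$$
\lambda_i b_i+\theta^2\Big(s_i-\frac uk(h_i-b_i)\Big)\ge2\theta b_i.
$$
The expression in parentheses is at least $b_i/\lambda_i$, because $s_i\ge h_i/\lambda_i$ and $u/k\le1/\lambda_i$. The claim then follows from $\lambda_i+\theta^2/\lambda_i\ge2\theta$.

If $\lambda_i<\theta^2$, then (5) reads
$$
\lambda_i d_i+\theta^2(s_i-d_i)\ge(2\theta-\theta^2)b_i+\theta^2\frac uk(h_i-b_i).
$$
The left side is at least $\lambda_is_i\ge h_i$. The right side is at most $h_i$, since both of its coefficients are at most $1$. This proves (5).

Now sum (5) over $i$. By the chain rule, the right sides add up to the right side of (2). By (3) and (4), the left sides add up to at most
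$$
\sum_i\lambda_id_i\le\sum_i a_i+\frac1t\sum_i d_i\le H(A\mid Y,F)+\frac1t\sum_nH(X_n).
$$
Letting $t\to\infty$ completes the proof. $\blacksquare$

### C. The general converse bound

From now on, $u=N-T+1$.

**Theorem III.4.** Let $X=(X_1,\dots,X_N)$. Suppose that any $K$ components determine $X$, and that $H(X_n)=H(X)/K$ for all $n$. Let $F,F'$ be random local maps with $F_{\mathcal T}\sim F'_{\mathcal T}$ for every $\mathcal T$. Then
$$
H(F(X)\mid F)\ge\rho\,H(F'(X)\mid F').
$$

*Proof:* Write $A=F(X)$, $A'=F'(X)$, $J=H(A\mid F)$ and $J'=H(A'\mid F')$. Put $k=\min\{K,u\}$ and $\theta=K/N$, so that $\theta\le k/u$.

Let $\mathcal S$ be a set of $T-1$ servers, and let $\mathcal R$ be its complement. Any $k$ components of $X_{\mathcal R}$ determine $X_{\mathcal R}$. Condition both $F_{\mathcal S}$ and $F'_{\mathcal S}$ on the same value $f_{\mathcal S}$. For each $n\in\mathcal R$, the conditional laws of $F_n$ and $F_n'$ agree, because $|\mathcal S\cup\{n\}|=T$.

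We may therefore apply Lemma III.3 to $X_{\mathcal R}$ with $Y=f_{\mathcal S}(X_{\mathcal S})$, and then average over $f_{\mathcal S}$. Since $H(A_{\mathcal S}\mid F)=H(A'_{\mathcal S}\mid F')$, this gives
$$
J'-J\le(1-\theta)^2H(A'_{\mathcal R}\mid A'_{\mathcal S},F')+\theta^2\left(\sum_{n\in\mathcal R}H(X_n\mid A'_n,F')-\frac ukH(X_{\mathcal R}\mid A',F')\right). \tag{6}
$$
In the sum we dropped the conditioning on $A'_{\mathcal S}$, which only weakens the bound.

Next take $\mathcal S$ uniformly at random. The three terms satisfy
$$
\begin{aligned}
\mathbb E\,H(A'_{\mathcal R}\mid A'_{\mathcal S},F')&\le\frac uNJ',\\
\mathbb E\sum_{n\in\mathcal R}H(X_n\mid A'_n,F')&\le\frac uKH(X)-\frac uNJ',\\
\mathbb E\,\frac ukH(X_{\mathcal R}\mid A',F')&\ge\frac uK\big(H(X)-J'\big).
\end{aligned}
$$
The first line is Han's inequality. The second uses $\sum_nH(A'_n\mid F')\ge J'$. The third is an equality if $u\ge K$, and otherwise follows from Han's inequality for the sizes $u$ and $K$.

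Substituting into (6), we obtain
$$
J'-J\le uJ'\left(\frac{1-2\theta}{N}+\frac{\theta^2}{K}\right)=\frac{u(N-K)}{N^2}J'=(1-\rho)J'.\qquad\blacksquare
$$

**Theorem III.5.** For all $(M,N,T,K)$,
$$
C(M,N,T,K)\le\left(1+\rho+\dots+\rho^{M-1}\right)^{-1}.
$$

*Proof:* Put $D_m=H(A^{[m]}_{[N]}\mid W_{[m-1]},\mathcal F,\mathcal G)$, so that $D\ge D_1$. Fano's inequality gives
$$
D_m\ge L-o(L)+H(A^{[m]}_{[N]}\mid W_{[m]},\mathcal F,\mathcal G).
$$
For $m<M$, let $X_n=(W_{m+1,n},\dots,W_{Mn})$. Once $Q_n^{[m]}$, $\mathcal G$ and $W_{[m]}$ are given, the answer of server $n$ is a function $F_n$ of $X_n$. Define $F'_n$ in the same way from $Q_n^{[m+1]}$.

Both maps are independent of $X$, and privacy gives $F_{\mathcal T}\sim F'_{\mathcal T}$. Theorem III.4 yields $D_m\ge L-o(L)+\rho D_{m+1}$. Together with $D_M\ge L-o(L)$, this proves the theorem. $\blacksquare$

**Corollary III.6.** If $N\ge KT$, then for every $M$,
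$$
0\le C(M,N,T,K)-C_{\mathrm{FGHK}}\le\frac{K(T-1)}{N^2}.
$$

*Proof:* The left inequality is the achievability result of [10] quoted in Section I. For $x\ge0$, the derivative of $p(x)=1+x+\dots+x^{M-1}$ is at most $p(x)^2$. Hence $1/p$ is $1$-Lipschitz there, and the right inequality follows from (1). $\blacksquare$

**Remark III.7.** Theorem III.5 recovers the bounds $8/13$ for $(2,4,2,2)$ and $4/7$ for $(2,4,3,2)$ from [6]. For $(2,N,2,K)$ with $2\le K\le N-2$, it is strictly stronger than the bound $KN/(KN+K^2+1)$ of [7], unless $N=4$. It is not always tight: for $M=2$, $K=N-1$ and $T\ge2$, the capacity found in [6] is smaller.

## IV. Schemes that meet or approach the bound

We work in the disguise-and-squeeze framework of [6], [7]. Fix any GRS storage code over $\mathbb F_q$, with evaluation points $\alpha_1,\dots,\alpha_N$. Its column multipliers play no role.

By grouping symbols, we may work over any finite extension $\mathbb F$ of $\mathbb F_q$. A file is then a column $W(x)$ of $\ell$ polynomials of degree less than $K$, and server $n$ stores $W(\alpha_n)$.

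### A. A deterministic combination strategy

A *query tuple* consists of $d$-dimensional spaces $\mathcal U_1,\dots,\mathcal U_N$ of row vectors in $\mathbb F^\ell$, where $Nd=K\ell$. We use two properties of such tuples.

- The tuple is *decodable* if the symbols $\mathbf uW(\alpha_n)$, for $n\in[N]$ and $\mathbf u\in\mathcal U_n$, determine $W$.
- The tuple *has degrees* $a_1,\dots,a_d$ if each $\mathcal U_n$ is the row space of $\Psi(\alpha_n)$, for one $d\times\ell$ polynomial matrix $\Psi$ whose $i$th row has degree at most $a_i$.

The next lemma is stated for retrieving $P$ out of $M$ files, where the set of desired files must be hidden and the rate is $PL/D$.

**Lemma IV.1.** Let $\mathcal V,\mathcal U$ be random query tuples with $\mathcal V_{\mathcal T}\sim\mathcal U_{\mathcal T}$ for every $\mathcal T$. Suppose that $\mathcal V$ is decodable with probability at least $1-\eta$, and that $\mathcal U$ has degrees $a_1,\dots,a_d$ with probability at least $1-\eta$. Let $\bar a$ be the mean of the $a_i$. Then there is a linear scheme with error probability at most $M\eta$ and rate at least
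$$
\left(1+\frac{M-P}{P}\cdot\frac{K+\bar a}{N}\right)^{-1}.
$$

*Proof:* Draw an independent copy of $\mathcal V$ for each desired file and of $\mathcal U$ for each undesired file. Send every space in reduced row echelon form. These queries are private.

Regard the files as defined over an extension of $\mathbb F$ that has at least $M$ elements and contains $\mathbb F$-independent elements $\omega_1,\dots,\omega_d$. Let $\mathbf C=(\omega_i^{|\mathbb F|^{r-1}})_{r,i\in[d]}$ be their Moore matrix. If $\mathbf G$ is a $d\times e$ matrix of rank $e$ over $\mathbb F$, the first $e$ rows of $\mathbf{CG}$ form the Moore matrix of $e$ independent elements. They are therefore invertible, as in Gabidulin codes [16].

Put $I_n=|\{i:n\le K+a_i\}|$. Server $n$ multiplies its $d$ queried symbols of each file by $\mathbf C$ and sends the first $I_n$ results. At each remaining position it combines the $M$ files by a fixed $P\times M$ MDS matrix, as in [7], [19].

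For an undesired file, the $i$th entry of $\mathbf y(x)=\Psi(x)W(x)$ has degree less than $K+a_i$. Thus $\mathbf y(\alpha_1),\dots,\mathbf y(\alpha_{n-1})$ determine all but $I_n$ entries of $\mathbf y(\alpha_n)$. Server $n$ has sent the first $I_n$ entries of $\mathbf C\mathbf B\,\mathbf y(\alpha_n)$, where $\mathbf B$ is a known invertible matrix over $\mathbb F$. By the property of $\mathbf C$, these determine the missing entries.

By induction the user cancels all interference and obtains all queried desired symbols. The download is $PNd+(M-P)\sum_nI_n$, the file size is $Nd$, and $\sum_nI_n\le d(K+\bar a)$. $\blacksquare$

Call two fixed tuples *$T$-wise equivalent* if, for each $\mathcal T$, some invertible matrix maps $\mathcal V_n$ to $\mathcal U_n$ for all $n\in\mathcal T$. Multiplying each tuple by a uniform invertible matrix then gives $\mathcal V_{\mathcal T}\sim\mathcal U_{\mathcal T}$, and preserves decodability and degrees. In this situation Lemma IV.1 gives zero error with a deterministic combination strategy, as sought in [7] for $T\ge3$.

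### B. The scheme for $N\mid K(T-1)$

The natural queries in this case are only approximately private, so we first show how to correct them. Results of this kind for binary alphabets appear in [17], [18]. We need a bound that does not depend on the alphabet.

**Lemma IV.2.** Let $\Omega$ be finite and $0<\epsilon<1$. Let $\mu$ be a distribution on $\Omega^N$ whose $T$-marginals are within total variation distance $\epsilon$ of uniform. Then some distribution with exactly uniform $T$-marginals gives the support of $\mu$ probability $1-O(1/\ln(1/\epsilon))$. The implied constant depends only on $N$.

*Proof:* Let $\mathbb E$ and $\Pr$ refer to the uniform distribution on $\Omega^N$. By linear programming duality, the largest possible probability is the minimum of $\mathbb E\phi$ over all sums $\phi$ of functions of $T$ coordinates, subject to $\phi\ge0$ everywhere and $\phi\ge1$ on the support of $\mu$.

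Take a minimizer, so that $\mathbb E|\phi|\le1$. Its Hoeffding decomposition is
$$
\phi=\sum_{|\mathcal S|\le T}\phi_{\mathcal S},\qquad \phi_{\mathcal S}=\sum_{\mathcal J\subseteq\mathcal S}(-1)^{|\mathcal S\setminus\mathcal J|}\,\mathbb E[\phi\mid\omega_{\mathcal J}].
$$
Thus $\mathbb E|\phi_{\mathcal S}|\le2^{|\mathcal S|}$, and $p(x)=\sum_{\mathcal S}\Pr(|\phi_{\mathcal S}|>x)$ has integral at most $3^N$ over $x>0$. Hence some $x\in[1,\epsilon^{-1/2}]$ satisfies $xp(x)\le2\cdot3^N/\ln(1/\epsilon)$.

Obtain $\phi'$ from $\phi$ by replacing each $\phi_{\mathcal S}$ with zero wherever $|\phi_{\mathcal S}|>x$. Then $|\phi'|\le2^Nx$. Moreover, $\phi'=\phi$ outside an event of uniform probability at most $p(x)$ and $\mu$-probability at most $p(x)+2^N\epsilon$. Each summand of $\phi'$ depends on at most $T$ coordinates, so
$$
\mathbb E\phi\ge\mathbb E\phi'-O(xp(x))\ge\mathbb E_\mu\phi'-O(xp(x)+x\epsilon)\ge1-O(xp(x)+x\epsilon).
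$$
Since $x\epsilon\le\sqrt\epsilon$, the lemma follows. $\blacksquare$

Now assume $N\mid K(T-1)$, so that $a=(T-1)(N-K)/N$ is an integer. Take $\ell=N$, $d=K$, and a large field $\mathbb F$ of size $Q$. Let $\Omega$ be the set of $K$-dimensional subspaces of $\mathbb F^N$.

*1) Queries for the desired file:* Let $\mathcal V$ be uniform on $\Omega^N$. Decodability is the nonvanishing of a determinant in the entries of bases of the $\mathcal V_n$. This determinant is nonzero when each unit vector is given to $K$ cyclically consecutive servers. By the Schwartz–Zippel lemma, $\mathcal V$ is decodable with probability $1-O(1/Q)$.

*2) Queries for the undesired file:* Let $\Psi$ be a uniform $K\times N$ matrix of polynomials of degree at most $a$. With probability $1-O(1/Q)$, all the matrices $\Psi(\alpha_n)$ have rank $K$. Let $\mu$ be the distribution of their row spaces, conditioned on this event. We show that the $T$-marginals of $\mu$ are nearly uniform.

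Call $(\mathcal U_n)_{n\in\mathcal T}$ *good* if, for every $(T-1)$-subset $\mathcal S\subset\mathcal T$, no nonzero vector polynomial $\mathbf p$ of degree less than $a$ satisfies $\mathbf p(\alpha_n)\in\mathcal U_n$ for all $n\in\mathcal S$.

For a given $\mathcal S$, this is a square linear system, since $aN=(T-1)(N-K)$. Its determinant is a nonzero polynomial in the parity checks of the spaces. To see this, repeat the list $1,\dots,N$ exactly $a$ times and cut it into $T-1$ blocks of length $N-K$. Let each space be defined by the vanishing of one block of coordinates. Every coordinate of $\mathbf p$ then has $a$ roots, so $\mathbf p=0$. It follows that a fraction $1-O(1/Q)$ of all $T$-tuples are good.

Fix a good tuple. The polynomials $\mathbf p$ of degree at most $a$ with $\mathbf p(\alpha_n)\in\mathcal U_n$ for all $n\in\mathcal T$ form a space of dimension at least
$$
(a+1)N-T(N-K)=K.
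$$
For $n\in\mathcal T$, evaluation at $\alpha_n$ is injective on this space. Otherwise, division by $x-\alpha_n$ would contradict goodness. So the dimension is exactly $K$, and each ordered basis is a matrix $\Psi$ producing the tuple. Before conditioning, the tuple therefore has probability
$$
\frac{|\mathrm{GL}_K(\mathbb F)|}{Q^{KN(a+1)}}=\big(1-O(1/Q)\big)Q^{-TK(N-K)}\ge\big(1-O(1/Q)\big)|\Omega|^{-T}.
$$

Hence every $T$-marginal of $\mu$ is within $O(1/Q)$ of uniform. Lemma IV.2 provides a random tuple $\mathcal U$ with $\mathcal U_{\mathcal T}\sim\mathcal V_{\mathcal T}$ exactly, which has degrees $a,\dots,a$ with probability tending to $1$ as $Q\to\infty$.

Since $(K+a)/N=\rho$, Lemma IV.1 and Theorem III.5 give the following result.

**Theorem IV.3.** If $N$ divides $K(T-1)$, then
$$
C(2,N,T,K)=\frac{N^2}{2N^2-(N-K)(N-T+1)}.
$$
Every GRS storage code attains this rate with perfect privacy and vanishing error.

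### C. The scheme for arbitrary parameters

We keep the desired queries of [7], [20]. In [7] they are disguised by exterior products. We build the same intersection pattern from homogeneous polynomials, which makes more redundancy visible.

*1) The disguising phase:* Let $\mathbb F^\ell$ have a basis $\mathbf e_{\mathcal K}$ indexed by the $K$-subsets of $[N]$, and put
$$
\mathcal V_n=\mathrm{span}\{\mathbf e_{\mathcal K}:n\in\mathcal K\}.
$$
This tuple is decodable. Its restriction to $\mathcal T$ is a direct sum, over $0\le t\le T$, of $\binom{N-T}{K-t}$ copies of the following *$t$-pattern*. There is a basis vector for each $t$-subset $\mathcal J\subseteq\mathcal T$, and it is given to the servers in $\mathcal J$.

To imitate the $t$-pattern, take the space of homogeneous polynomials of degree $t$ in $z_0,\dots,z_{T-t}$, which has dimension $\binom Tt$. Put $\zeta(x)=\sum_iz_ix^i$. Give server $n$ the subspace of multiples of $\zeta(\alpha_n)$, which has dimension $\binom{T-1}{t-1}$.

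For the $t$-subsets $\mathcal J\subseteq\mathcal T$, the products $\zeta_{\mathcal J}=\prod_{n\in\mathcal J}\zeta(\alpha_n)$ form a basis. Indeed, if the $z_i$ are set to the coefficients of $\prod_{n\in\mathcal T\setminus\mathcal J}(x-\alpha_n)$, then $\zeta_{\mathcal J}$ is the only product that does not vanish. By counting dimensions, the space of a server $n\in\mathcal T$ is spanned by the $\zeta_{\mathcal J}$ with $n\in\mathcal J$.

Every $\mathcal T$ thus sees the $t$-pattern. The direct sum with multiplicities $\binom{N-T}{K-t}$ is a tuple $\mathcal U$ that is $T$-wise equivalent to $\mathcal V$.

*2) The squeezing phase:* The vectors from a $t$-pattern are $\zeta(x)$ times fixed monomials, so they have degree $T-t$ in $x$. For $n\in\mathcal T$ and a uniform $K$-set $\mathcal K$ containing $n$, we therefore have
$$
\bar a=T-\mathbb E|\mathcal K\cap\mathcal T|=\frac{(T-1)(N-K)}{N-1}.
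$$
Lemma IV.1 applies with $\eta=0$ and
$$
\frac{K+\bar a}{N}=\rho_1:=1-\frac{(N-K)(N-T)}{N(N-1)}.
$$
Note that $\rho_1-\rho=\frac{(N-K)(T-1)}{N^2(N-1)}<\frac1N$. Combining this scheme with Theorem III.5 gives the next result.

**Theorem IV.4.** For all $N,T,K$,
$$
2-\frac{(N-K)(N-T+1)}{N^2}\le\frac1{C(2,N,T,K)}\le2-\frac{(N-K)(N-T)}{N(N-1)}.
$$
Every GRS code admits a zero-error two-file scheme whose rate is within $1/N$ of the capacity. If $N\to\infty$ with $K/N\to\kappa$ and $T/N\to\tau$, then
$$
C(2,N,T,K)\to\frac{1}{1+\kappa+\tau-\kappa\tau}.
$$

## V. Some extensions

### A. The linear capacity for $N\ge K(T-1)$

In this subsection, $K,T\ge2$ and $N\ge K(T-1)$. Put $j=T-1$, so that $u=N-j$, and define
$$
\rho_{\mathrm{lin}}=\frac{K+T-1}{N}-\frac{(K-1)(T-1)}{N(N-T+1)}.
$$
We will use $u\ge K$ and $u^2\ge N$. If $j=1$, these follow from $u=N-1$ and $N>K\ge2$. If $j\ge2$, they follow from $N\ge Kj\ge K+j$ and $u\ge N/2\ge2$.

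**Lemma V.1.** In Theorem III.4, suppose that $X_n=W\mathbf g_n$ for a uniform matrix $W$ and a scalar linear MDS code. Suppose also that all $F_n,F_n'$ are linear. Then $\rho$ can be replaced by $\rho_{\mathrm{lin}}$.

*Proof:* Fix $\mathcal S,\mathcal R$ and $f_{\mathcal S}$ as in the proof of Theorem III.4. Until the final averaging, all quantities, including $J$ and $J'$, are conditional on $f_{\mathcal S}$. Identify a linear map with its row space.

Let $B$ be the sum of the spaces in $f_{\mathcal S}$, and put $w=\dim B$ and $a=H(A_{\mathcal S})$. Given the contents of $K-1$ servers in $\mathcal R$, all $X_n$ with $n\in\mathcal S$ are known shifts of nonzero multiples of one uniform vector. The conditional entropy of $A_{\mathcal S}$ is then $w$. Hence $w\le a$.

For $n\in\mathcal R$, let $\bar X_n$, $\bar A_n$ and $\bar A_n'$ be the projections of $X_n$ on $B$, $F_n\cap B$ and $F'_n\cap B$, respectively. The tuple $\bar X$ has entropy $Kw$ and determines $A_{\mathcal S}$. Put
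$$
v=\sum_{n\in\mathcal R}\mathbb E\dim F_n,\qquad c=v-\sum_{n\in\mathcal R}\mathbb E\dim(F_n\cap B),\qquad z=H(\bar X\mid\bar A',A_{\mathcal S},F').
$$
The values $v$ and $c$ are the same for $F'$. Since $A'$ adds at most $c$ symbols on average to $(A_{\mathcal S},\bar A')$,
$$
c\ge J'-(Kw-z). \tag{7}
$$

The pair $(A_{\mathcal S},\bar A)$ is a function of $A$ and also of $\bar X$. Given $\bar X$, the contents of any $K$ servers are independent. Therefore
$$
J\ge a+H(\bar A\mid A_{\mathcal S},F)+H(A_{\mathcal R}\mid\bar X,F)\ge a+H(\bar A\mid A_{\mathcal S},F)+\frac Kuc.
$$
Apply Lemma III.3 to $\bar X$, with $Y=A_{\mathcal S}$, $k=K$ and $\theta=(K-1)/u$:
$$
H(\bar A\mid A_{\mathcal S},F)\ge(2\theta-\theta^2)(Kw-a-z)-\theta^2\Big(uw-v+c-\frac uKz\Big).
$$
In the resulting bound on $J$, the coefficient $K/u-\theta^2$ of $c$ is nonnegative. Substituting (7) gives
$$
J\ge(1-\theta)^2a+\theta^2v+\Big(\frac Ku-\theta^2\Big)J'-\frac wu+\frac z{Ku}.
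$$

Drop the last term, use $w\le a$, and average over $f_{\mathcal S}$ and $\mathcal S$. Subadditivity gives $\mathbb Ev\ge\frac uj\mathbb Ea$. After this substitution, the coefficient of $\mathbb Ea$ is
$$
(1-\theta)^2+\frac uj\theta^2-\frac1u\ge\frac uN-\frac1u\ge0.
$$
We may thus use Han's inequality $\mathbb Ea\ge jJ'/N$, and obtain
$$
J\ge\left(\frac jN\Big(1-2\theta-\frac1u\Big)+\frac Ku\right)J'=\rho_{\mathrm{lin}}J'.\qquad\blacksquare
$$

For $T\ge3$, the queries of Subsection IV-C do not attain this bound. We modify them so that any $T-1$ query spaces are independent, while any $T$ have many relations.

*1) Queries for the desired file:* Put
$$
b=N-Kj,\qquad h=j\binom{N-1}{K-1}-\binom NK+\binom uK.
$$
For any $j$-set $\mathcal S$, we have $h=\sum_{\mathcal K}\max\{|\mathcal K\cap\mathcal S|-1,0\}$, summed over the $K$-sets $\mathcal K$. Thus $b,h\ge0$, and they are not both zero.

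Let $\mathbb F^\ell=E_0\oplus E_1$, where $\dim E_0=Nh$ and $\dim E_1=b\binom NK$. Let $(\mathcal B_n)$ be the direct sum, in $E_1$, of $b$ copies of the desired tuple of Subsection IV-C. Choose spaces $\mathcal H_n\subseteq E_0$ of dimension $Kh$ and linear maps $\varphi_n:\mathcal B_n\to E_0$. Define
$$
\mathcal V_n=\mathcal H_n\oplus\{\mathbf v+\varphi_n(\mathbf v):\mathbf v\in\mathcal B_n\},
$$
which has dimension $d=K\ell/N$.

For a $j$-set $\mathcal S$, the kernel $Z_{\mathcal S}$ of the summation map $\bigoplus_{n\in\mathcal S}\mathcal B_n\to E_1$ has dimension $bh$. The inclusions and the maps $\varphi_n$ induce a map
$$
\Big(\bigoplus_{n\in\mathcal S}\mathcal H_n\Big)\oplus Z_{\mathcal S}\longrightarrow E_0 \tag{8}
$$
between spaces of the same dimension $jKh+bh=Nh$.

For any one $\mathcal S$, we can choose the $\mathcal H_n$ and $\varphi_n$ to make (8) bijective. We can also make $(\mathcal H_n)$ decodable in $E_0$, by a cyclic assignment of unit vectors. Each requirement is the nonvanishing of a determinant, so all hold simultaneously for some choice over a large field.

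With this choice $\mathcal V$ is decodable: first recover the $E_0$ part of the file, then remove the terms $\varphi_n(\mathbf v)$. By (8), the spaces $\mathcal V_n$ with $n\in\mathcal S$ are independent, and their sum is $E_0\oplus\sum_{n\in\mathcal S}\mathcal B_n$.

One further server adds $b\binom{u-1}{K-1}$ dimensions to this sum. Any $T$ of the spaces therefore have a space of linear relations of dimension $\delta=d-b\binom{u-1}{K-1}$. Since
$$
u(d-\delta)=Kb\binom uK=K(\ell-jd)=(N-Kj)d,
$$
we get $\delta/d=(K-1)j/u$.

*2) Queries for the undesired file:* Choose $Td-\delta\le\ell$ independent vectors. Use them as the coefficients of $\delta$ vector polynomials of degree $T-2$ and $d-\delta$ vector polynomials of degree $T-1$. Let $\mathcal U_n$ be spanned by their values at $\alpha_n$. Again any $T-1$ spaces are independent, and any $T$ have exactly $\delta$ independent relations.

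These two properties determine $T$ spaces of dimension $d$ up to an invertible matrix. Indeed, take a basis $\sum_{n\in\mathcal T}\mathbf v_{n,i}=0$, $i\in[\delta]$, of the relations. For each $n$, the vectors $\mathbf v_{n,i}$ are independent, because no nonzero relation omits a server. Extend them to a basis of the $n$th space. The relations among all these basis vectors are then generated by the $\delta$ given sums.

Thus $\mathcal U$ and $\mathcal V$ are $T$-wise equivalent. Here $\bar a=T-1-\delta/d$, so $(K+\bar a)/N=\rho_{\mathrm{lin}}$. Lemma IV.1 gives a scheme, and using Lemma V.1 in the proof of Theorem III.5 gives the matching converse.

**Theorem V.2.** If $2\le K<N$, $T\ge2$ and $N\ge K(T-1)$, then
$$
C_{\mathrm{lin}}(2,N,T,K)=\left(1+\frac{K+T-1}{N}-\frac{(K-1)(T-1)}{N(N-T+1)}\right)^{-1}.
$$
Every GRS storage code attains this rate with zero error.

**Remark V.3.** For $T=2$, this shows that the GRS scheme of [7] attains the linear capacity for every $K$ that it covers. This was proved there for $K=2$. For $(2,5,3,2)$, the theorem gives $3/5$, compared with the rate $10/17$ of [7].

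### B. The multi-file version

Let $C^{(P)}$ and $C^{(P)}_{\mathrm{lin}}$ denote the capacity and the linear capacity for retrieving $P$ out of $M$ files.

**Theorem V.4.** If $M/2\le P\le M$, then
$$
\frac{P}{P+(M-P)\rho_1}\le C^{(P)}\le\frac{P}{P+(M-P)\rho},
$$
with equality on the right if $N\mid K(T-1)$. Under the assumptions of Theorem V.2,
$$
C^{(P)}_{\mathrm{lin}}=\frac{P}{P+(M-P)\rho_{\mathrm{lin}}}.
$$

*Proof:* Achievability follows from Lemma IV.1 and the three constructions above.

For the converse, let $X_n=(W_{P+1,n},\dots,W_{Mn})$, and condition on $W_{[P]}$. Let $F$ be the local map arising from a request for the files in $[P]$. Since $M-P\le P$, some request includes all of $W_{P+1},\dots,W_M$. Let $F'$ arise from that request.

Fano's inequality gives
$$
D\ge PL+H(F(X)\mid F)-o(L),\qquad H(F'(X)\mid F')\ge(M-P)L-o(L).
$$
Now apply Theorem III.4, or Lemma V.1 in the linear case. $\blacksquare$

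## VI. Conclusion

Replacing $\rho_0$ by $\rho_0-K(T-1)/N^2$ turns the FGHK formula into an upper bound for all MDS codes and all schemes. For two files, this bound is exact when $N\mid K(T-1)$ and accurate to within $1/N$ otherwise. The following problems remain.

- Determine the two-file capacity when $N\nmid K(T-1)$. Theorem V.2 does not cover nonlinear schemes or array codes, and our converse leaves a small margin for them.
- Close the gap for single-file retrieval with $M\ge3$, especially when $N<KT$.
- Decide whether the rate in Theorem IV.3 can always be attained with zero error. Theorem V.2 shows that it can when $N=K(T-1)$.

## References

[1] B. Chor, E. Kushilevitz, O. Goldreich, and M. Sudan, "Private information retrieval," *J. ACM*, 1998.

[2] H. Sun and S. A. Jafar, "The capacity of private information retrieval," *IEEE Trans. Inf. Theory*, 2017.

[3] H. Sun and S. A. Jafar, "The capacity of robust private information retrieval with colluding databases," *IEEE Trans. Inf. Theory*, 2018.

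[4] K. Banawan and S. Ulukus, "The capacity of private information retrieval from coded databases," *IEEE Trans. Inf. Theory*, 2018.

[5] R. Freij-Hollanti, O. Gnilke, C. Hollanti, and D. Karpuk, "Private information retrieval from coded databases with colluding servers," arXiv:1611.02062.

[6] H. Sun and S. A. Jafar, "Private information retrieval from MDS coded data with colluding servers: Settling a conjecture by Freij-Hollanti et al.," arXiv:1701.07807.

[7] R. Sun, R. Tao, J. Xu, and Y. Zhang, "A disguise-and-squeeze PIR scheme for the MDS-TPIR setting and beyond," arXiv:2603.10769.

[8] R. G. L. D'Oliveira and S. El Rouayheb, "One-shot PIR: Refinement and lifting," *IEEE Trans. Inf. Theory*, 2020.

[9] L. Holzbaur, R. Freij-Hollanti, J. Li, and C. Hollanti, "Towards the capacity of private information retrieval from coded and colluding servers," arXiv:1903.12552.

[10] R. Sun and Y. Zhang, "The capacity of private information retrieval from coded storage systems with colluding, robust and Byzantine servers," arXiv:2610.37412.

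[11] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, 1976.

[12] C. Nair, "Equivalent formulations of hypercontractivity using information measures," *Int. Zurich Seminar on Communications*, 2014.

[13] S. Beigi and A. Gohari, "Φ-entropic measures of correlation," *IEEE Trans. Inf. Theory*, 2018.

[14] G. Harder and M. S. Narasimhan, "On the cohomology groups of moduli spaces of vector bundles on curves," *Math. Ann.*, 1975.

[15] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Information and Control*, 1978.

[16] E. M. Gabidulin, "Theory of codes with maximum rank distance," *Probl. Inf. Transm.*, 1985.

[17] N. Alon, O. Goldreich, and Y. Mansour, "Almost $k$-wise independence versus $k$-wise independence," *Inf. Process. Lett.*, 2003.

[18] R. O'Donnell and Y. Zhao, "On closeness to $k$-wise uniformity," arXiv:1806.03569.

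[19] K. Banawan and S. Ulukus, "Multi-message private information retrieval: Capacity results and near-optimal schemes," *IEEE Trans. Inf. Theory*, 2018.

[20] Y. Zhang and G. Ge, "A general private information retrieval scheme for MDS coded databases with colluding servers," arXiv:1704.06785.
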